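# Sharp Conditions for High-Dimensional Posterior Consistency in Bayesian Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Large vector autoregressive (VAR) models are often fitted with a scale mixture of matrix-normal priors. Ghosh, Khare, and Michailidis (2019) stated that the resulting posterior is consistent in spectral norm when the dimension $p$ and sample size $n$ satisfy $p=o(n/\log n)$. We study the whole range $p=o(n)$, under weaker assumptions on the process. For independent scales with arbitrary distributions on arbitrary groups of rows, we give a necessary and sufficient condition for consistency and determine the exact contraction rate. For general mixing distributions we give two sufficient conditions, with rates. The Wishart, inverse-Wishart, row-wise $t$ and suitably normalized group lasso priors attain the minimax rate $\sqrt{p/n}$. The row-wise horseshoe and related priors have exact rate $\min(1,p/\sqrt n)$. In particular, the earlier theorem is false as stated, and our condition is its sharp replacement for independent scales.

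**KEYWORDS:** Bayesian group lasso; Contraction rate; Posterior consistency; Shrinkage prior; Vector autoregressive models

## 1. Introduction

Vector autoregressions with many series are in routine use in macroeconomics and finance (Bańbura, Giannone, and Reichlin 2010). With $p$ series and $d$ lags there are $dp^2$ coefficients, so some regularization is usually applied.

The frequentist theory is well developed. Basu and Michailidis (2015) treated sparse models. Without sparsity, least squares estimates a stable transition matrix at rate $\sqrt{p/n}$ in spectral norm (Jedra and Proutiere 2020; see also Simchowitz et al. 2018).

The closest Bayesian work is Ghosh, Khare, and Michailidis (2019), henceforth GKM. They gave the coefficient matrix a matrix-normal prior whose row precision $U$ has an arbitrary mixing distribution. Their Theorem 2 asserts spectral-norm consistency, without a rate, if $p=o(n/\log n)$ and $\lambda_{\max}(U)=o(n)$ in prior probability.

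Later results concern other priors or other regimes. Sarkar, Khare, and Ghosh (2023) obtained the least-squares spectral-norm rate in multi-response regression, with $U$ a fixed multiple of the identity. Roy, Roy, and Ghosal (2024) obtained the Frobenius rate $p\sqrt{\log n/n}$ for a reparameterized VAR, and faster rates under structural restrictions. Sparse truths were studied by Ghosh, Khare, and Michailidis (2021) for VAR models, and by Bai and Ghosh (2018) and Zhang and Ghosh (2019) for regression.

There are also related negative results. Sparks, Khare, and Ghosh (2015) gave necessary and sufficient conditions for consistency under $g$-priors with a scalar response. Bhattacharya et al. (2016) showed that some shrinkage priors are suboptimal for sparse normal means. Matsuda and Strawderman (2022) showed that scalar shrinkage of a normal mean matrix can do harm under matrix quadratic loss.

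The main difficulty here is that a scale shared by a row is learned from $p$ coefficients. Its posterior can therefore lie far out in the tail of its prior. A signal spread thinly over many rows may then be shrunk away, although its spectral norm is of order one. We determine exactly when this happens.

1. For independent scales, Theorem 1 characterizes both consistency and the attainable rates through an explicit functional of the prior. No density, moment or tail condition is imposed.
2. For general mixing distributions, Theorem 2 gives sufficient conditions and rates, again for all $p=o(n)$.
3. We compute the exact rate for each prior family listed by GKM. Some reach the minimax rate, while others are inconsistent unless $p=o(\sqrt n)$. One of the latter satisfies every hypothesis of their Theorem 2.

Section 2 sets up the model and Section 3 states the general results. Section 4 evaluates the standard priors, and Section 5 concludes. All proofs are in the appendices.

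### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the determinant of a matrix and $\preceq$ for the positive semidefinite order. The first coordinate vector is $e_1$, and $x_+=\max(x,0)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. Gamma distributions are specified by shape and rate. Throughout, $d$ is fixed, $p=p_n=o(n)$, $q=dp$, and $n$ is sufficiently large. In particular, $\nu:=n-p-1\ge n/2$.

## 2. Model Formulation

We observe $\mathcal Y=(X^0,\dots,X^{n+d-1})$ from the $p$-dimensional model
$$X^t=\sum_{j=1}^d A_jX^{t-j}+\varepsilon^t,\qquad \varepsilon^t\overset{\rm iid}{\sim}N_p(0,\Sigma).$$
For $d\le t\le n+d-1$, let $\mathbf Y$, $\mathbf X$ and $\mathbf E$ have rows $(X^t)'$, $((X^{t-1})',\dots,(X^{t-d})')$ and $(\varepsilon^t)'$. With the $q\times p$ matrix $\Phi=[A_1,\dots,A_d]'$,
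$$\mathbf Y=\mathbf X\Phi+\mathbf E. \tag{1}$$
The likelihood conditions on the first $d$ observations. The true values $(\Phi_0,\Sigma_0)$ may depend on $n$, and $\mathbb P_0$ and $\mathbb E_0$ refer to them. The posterior is $\Pi(\cdot\mid\mathcal Y)$.

**Definition 1.** The posterior is *consistent* if $\mathbb E_0\Pi(\|\Phi-\Phi_0\|>\epsilon\mid\mathcal Y)\to0$ for every $\epsilon>0$. It *contracts at rate* $\epsilon_n$ if $\mathbb E_0\Pi(\|\Phi-\Phi_0\|>M_n\epsilon_n\mid\mathcal Y)\to0$ whenever $M_n\to\infty$.

The symbol $O_P$ refers to drawing the data from $\mathbb P_0$ and then the parameters from the posterior. Thus contraction at rate $\epsilon_n$ means $\|\Phi-\Phi_0\|=O_P(\epsilon_n)$.

### 2.1. Stability of the VAR(d) Process

The true model is *stable* if $\mathcal A(z)=I-\sum_jA_jz^j$ is invertible for $|z|\le1$. Its stationary solution then has $\varepsilon^t$ independent of the past. Let $\Gamma$ be the covariance matrix of $X^t$, and $C_X$ that of a row of $\mathbf X$.

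Let $\mathfrak m$ and $\mathcal M$ be the smallest and largest eigenvalues of $\mathcal A(z)^{-1}\Sigma_0\{\mathcal A(z)^{-1}\}^*$ over $|z|=1$. This matrix is $2\pi$ times the spectral density. The covariance matrix of any block of consecutive observations has its eigenvalues in $[\mathfrak m,\mathcal M]$ (Basu and Michailidis 2015, Proposition 2.3).

**Definition 2.** A true model is *simple* if $\Sigma_0=\sigma^2I$ with $\sigma$ not depending on $n$, and $\Phi_0=we_1'$ with $w\in\mathbb R^q$ and $\|w\|\le a_d:=1/(10\sqrt d)$.

A simple model has $\sum_j\|A_j\|\le1/10$. It is therefore stable, and
$$0.8\,\sigma^2\le\mathfrak m\le\mathcal M\le1.25\,\sigma^2. \tag{2}$$
All our lower bounds use simple models only.

## 3. Bayesian Estimation and Posterior Consistency

### 3.1. Hierarchical Normal-Mixture Prior

We use the prior of GKM:
$$\operatorname{vec}(\Phi)\mid\Sigma,U\sim N(0,\Sigma\otimes U^{-1}),\qquad \pi(\Sigma)\propto1,\qquad U\sim\pi_{\rm scl}. \tag{3}$$
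Here $\pi_{\rm scl}$ is a probability distribution on positive definite $q\times q$ matrices, which may depend on $n$. Put
$$S=\mathbf X'\mathbf X,\qquad \Phi_U=(S+U)^{-1}\mathbf X'\mathbf Y,\qquad R_U=\mathbf Y'\mathbf Y-\mathbf Y'\mathbf X\Phi_U .$$
Let $\hat\Phi$ and $\hat R$ be the values of $\Phi_U$ and $R_U$ at $U=0$. Then $\hat R\preceq R_U\preceq\mathbf Y'\mathbf Y$.

**Lemma 1.** *The posterior is almost surely proper. The marginal posterior of $U$ is proportional to $L(U)\,\pi_{\rm scl}(dU)$, where*
$$L(U)=|U|^{p/2}\,|S+U|^{-p/2}\,|R_U|^{-\nu/2}. \tag{4}$$
*Given $U$, a posterior draw is*
$$\Sigma=R_U^{1/2}W^{-1}R_U^{1/2},\qquad \Phi=\Phi_U+(S+U)^{-1/2}Z\,\Sigma^{1/2}, \tag{5}$$
*where $W\sim\mathrm{Wishart}_p(\nu,I)$ and the $q\times p$ standard Gaussian matrix $Z$ are independent of each other and of $(U,\mathcal Y)$.*

This is Lemma 3 of GKM, except that they print $dp/2$ for the exponent $p/2$. The two agree when $d=1$.

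### 3.2. Assumptions for Posterior Consistency

A sequence of true models is *admissible* if the following hold.

**Assumption C1.** The model is stable and stationary, and $\Sigma_0$ is positive definite.

**Assumption C2.** $K^{-1}I\preceq C_X\preceq KI$ for some $K$ not depending on $n$.

**Assumption C3.** $p\mathcal M=o(n)$.

These compare with Assumptions B1–B6 of GKM as follows.

- C1 and C2 correspond to B1 and B3. Since $\Gamma=\Phi_0'C_X\Phi_0+\Sigma_0$, they imply $\Sigma_0\preceq KI$ and $\|\Phi_0\|\le K$. The latter is B4. No uniform lower bound on $\Sigma_0$ is needed.
- B2 requires $(1+\mu_{\max})/\mu_{\min}=O((n/p)^{1/5})$. Here $\mu_{\min}$ and $\mu_{\max}$ are the extreme squared singular values of $I-\tilde Az$ on $|z|=1$, and $\tilde A$ is the companion matrix. Since $\mathcal M\le\|\Sigma_0\|/\mu_{\min}$, B2 and B3 force $\mathcal M=O((n/p)^{1/5})$. C3 allows any $\mathcal M=o(n/p)$.
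- B5 is $p=o(n/\log n)$. We need only $p=o(n)$.
- B6 asks that $\pi_{\rm scl}(\|U\|>\beta n)\to0$ for all $\beta>0$, and that $\liminf\pi_{\rm scl}(\|U\|>\alpha)>0$ for some $\alpha>0$. This is the assumption that has to be replaced.

By (2), every sequence of simple models is admissible.

### 3.3. Independent Scales

Partition the $q$ rows of $\Phi$ into $G$ groups of sizes $m_1,\dots,m_G$, and take
$$U=\operatorname{diag}(u_1I_{m_1},\dots,u_GI_{m_G}),\qquad u_g\sim F_g\ \text{ independently}. \tag{6}$$
The partition and the probability distributions $F_g$ on $(0,\infty)$ are arbitrary and may depend on $n$. This covers row-wise, group-wise, lag-wise and purely global shrinkage.

Fix $c>0$, and put $N=cn$, $b=b(u)=u/(u+N)$ and $k_g=m_gp/2$. For $t\ge0$, define a probability distribution and its mean of $b$ by
$$Q_{g,t}(du)\propto b^{k_g}e^{-tb}F_g(du),\qquad h_g(t)=\int b\,dQ_{g,t}. \tag{7}$$
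The function $h_g$ is the classical shrinkage weight (Strawderman 1971; Carvalho, Polson, and Scott 2010). Indeed, suppose $z\sim N(\mu,I/N)$ in dimension $m_gp$, with $\mu\mid u\sim N(0,I/u)$ and $u\sim F_g$. Then the posterior mean of $\mu$ is $\{1-h_g(N\|z\|^2/2)\}z$.

Our criterion is
$$\rho_n(c)^2=\max\Big\{\frac1n\sum_{g=1}^G t_g\,h_g(t_g)^2:\ t_g\ge0,\ \sum_{g=1}^G t_g\le n\Big\}. \tag{8}$$
It lies in $[0,1]$ and involves only one-dimensional integrals of the prior. It measures the largest squared bias obtainable by distributing a signal of bounded norm over the groups.

**Theorem 1 (Exact consistency and contraction for independent scales).** *Let $p=o(n)$, and consider any prior of the form (3) and (6).*

*(a) The posterior is consistent at every admissible sequence if and only if $\rho_n(c)\to0$ for every $c>0$.*

*(b) The posterior contracts at rate $\epsilon_n$ at every admissible sequence if and only if, for every $c>0$,*
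$$\sqrt{p/n}+\rho_n(c)=O(\epsilon_n).$$

*At a given admissible sequence, it contracts at rate $\sqrt{p/n}+\rho_n(2K)$.*

Necessity follows from the next lemma. Part (a) is a standard minimax bound, and part (b) is specific to the prior. A subscript $g$ on a vector or matrix with $q$ rows selects the rows in group $g$.

**Lemma 2.** *(a) There is $\gamma>0$ such that, for any prior (3), some sequence of simple models satisfies*
$$\mathbb E_0\Pi\big(\|\Phi-\Phi_0\|>\gamma\sqrt{p/n}\mid\mathcal Y\big)\ge1/2 .$$
*The same bound holds for any estimator in place of a posterior draw.*

*(b) For each $c>0$ there are $\sigma,\gamma>0$, depending only on $c$ and $d$, with the following property. Under (6), suppose*
$$t_g\ge0,\qquad \sum_gt_g\le n,\qquad 0\le\eta_g\le h_g(t_g),$$
*and that $r_n^2:=n^{-1}\sum_gt_g\eta_g^2$ satisfies $nr_n^2/p\to\infty$. Then simple models with this $\sigma$ and with $\|w_g\|^2=a_d^2t_g/n$ satisfy*
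$$\mathbb E_0\Pi\big(\|\Phi-\Phi_0\|>\gamma r_n\mid\mathcal Y\big)\ge1-e^{-p}-o(1).$$
*The statement also holds along subsequences.*

**Remark.** If each $F_g$ is a point mass, then $\rho_n(c)=\|U\|/(\|U\|+cn)$. The nonhierarchical prior with diagonal $U$ therefore has exact rate $\sqrt{p/n}+\min(1,\|U\|/n)$.

### 3.4. General Mixing Distributions

For each $T\succeq0$ for which it can be normalized, define the probability distribution
$$\pi_T(dU)\propto|U|^{p/2}e^{-\operatorname{tr}(TU)}\pi_{\rm scl}(dU).$$

**Theorem 2 (Contraction for general mixing distributions).** *Consider the prior (3) and any admissible sequence.*

*(a) If $\sup_T\pi_T(\|U\|>n\delta_n)\to0$, the posterior contracts at rate $\sqrt{p/n}+\delta_n$.*

*(b) Suppose $V=U^{-1}$ has prior Lebesgue density $f$, set to zero outside the positive definite cone. Suppose $D_n\ge0$ and*
$$\int_1^2 f(V-t\,xx'/n)\,dt\le e^{D_n}f(V)\qquad\text{for all }V\succ0,\ \|x\|=1. \tag{9}$$
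*Then the posterior contracts at rate $\sqrt{(p+D_n)/n}$.*

Part (a) repairs B6 for arbitrary mixing distributions. If its tail requirement holds uniformly over the distributions $\pi_T$, consistency follows for all $p=o(n)$. Part (b) needs no light tail. Condition (9) is also preserved under mixtures, so hyperpriors may be placed on parameters over which it holds uniformly.

## 4. Performance of Standard Priors

Call $\epsilon_n^*$ the *exact rate* of a prior if contraction at rate $\epsilon_n$ at all admissible sequences is equivalent to $\epsilon_n^*=O(\epsilon_n)$.

Consider (6) with a common group size $m=m_n$ and a common distribution $F$ not depending on $n$. Assume that $\log u$ has density $e^{-\psi}$ with $\psi\in C^1(\mathbb R)$. Assume also that, for some $\kappa\ge0$ and $\alpha,\delta,u_*>0$,
$$-\frac{\alpha}{u}\le\psi'(\log u)\le\alpha(1+u^\kappa)\quad(u>0),\qquad \psi'(\log u)\ge\delta u^\kappa\quad(u\ge u_*). \tag{10}$$
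The upper tail of the precision is polynomial if $\kappa=0$, and of type $\exp(-u^\kappa)$ if $\kappa>0$.

**Corollary 1.** *Under (10), put $\beta_n=\min\{1,(mp)^{1/\kappa}/n\}$, with $\beta_n=1$ if $\kappa=0$. The exact rate is*
$$\sqrt{p/n}+\min\big\{\beta_n,\ p\sqrt{\beta_n/n}\big\}.$$
*For $m=1$ and $\kappa\le1$, consistency at all admissible sequences holds if and only if $p=o(n^{\max(\kappa,1/2)})$.*

In the cases below, scalar hyperparameters are fixed unless stated otherwise.

**Case 1: Wishart and inverse-Wishart priors.** Let $U\sim\mathrm{Wishart}_q(\nu_0,\Lambda)$ and $\ell=\nu_0+q+1$. The derivative of $-\log f$ in direction $xx'$ is
$$\tfrac12\{\ell\,x'Ux-x'U\Lambda^{-1}Ux\}\le\ell^2\,x'\Lambda x/8,$$
by completing the square in $Ux$. Hence (9) holds with $D_n=\ell^2\|\Lambda\|/(4n)$. This is $O(p)$ if $\nu_0=O(p)$ and $\|\Lambda\|=O(1)$.

Next let $V\sim\mathrm{Wishart}_q(\nu_0,\Lambda)$ with $\nu_0\ge q$. Put $a=(\nu_0-q-1)/2\ge-1/2$ and $\chi=x'V^{-1}x/n$. For $t\in[1,2]$,
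$$\frac{f(V-txx'/n)}{f(V)}\le(1-t\chi)^a\,1\{t\chi<1\}\,e^{\|\Lambda^{-1}\|/n}.$$
The integral of $(1-t\chi)^{-1/2}1\{t\chi<1\}$ over $[1,2]$ is at most $2$ if $\chi\le1/4$, and at most $2/\chi\le8$ otherwise. So (9) holds with $D_n=\log8+\|\Lambda^{-1}\|/n$, which is $O(1)$ if $\|\Lambda^{-1}\|=O(1)$.

In both cases, Theorem 2(b) and Lemma 2(a) give the exact rate $\sqrt{p/n}$.

**Case 2: Bayesian group lasso.** The hierarchy written by GKM takes $1/u_g\sim\mathrm{Gamma}((m+1)/2,\lambda^2/2)$, following Kyung et al. (2010). For fixed $m$ we have $\psi'(\log u)=(m+1)/2-\lambda^2/(2u)$, so $\kappa=0$.

However, a group of $m_g$ rows contains $m_gp$ coefficients. The shape that produces the density $\exp(-\lambda\|\Phi_g\Sigma^{-1/2}\|_F)$, and the inverse-Gaussian update in GKM's sampler, is $(m_gp+1)/2$. With that shape the exact rate is $\sqrt{p/n}$ for every partition (Appendix B.6).

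**Case 3: Multivariate $t$ distribution.** If $u_g\sim\mathrm{Gamma}(a,\lambda/2)$, then $\psi'(\log u)=\lambda u/2-a$, so $\kappa=1$. Since $\beta_n\le dp^2/n$, the minimum in Corollary 1 is of order $\beta_n$.

**Case 4: Horseshoe-type priors.** If $v=1/u$ has density proportional to $v^{a-1}(1+v)^{-a-a'}$, then $\psi'(\log u)=a-(a+a')/(1+u)$, so $\kappa=0$. This includes the horseshoe, with $(a,a')=(\frac12,\frac12)$, and the Strawderman–Berger prior, with $(a,a')=(1,\frac12)$.

For generalized double Pareto mixing (Armagan, Dunson, and Lee 2013), $v$ is exponential with random rate $\vartheta=\lambda^2/2$, where $\lambda$ is Gamma distributed. Then
$$\psi'(\log u)=1-v\,\frac{\mathbb E(\vartheta^2e^{-\vartheta v})}{\mathbb E(\vartheta e^{-\vartheta v})}\in\Big[1-\frac{\mathbb E\vartheta^2}{u\,\mathbb E\vartheta},\ 1\Big],$$
so again $\kappa=0$.

**Table 1.** Exact rates in the regime $p=o(n)$.

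| Mixing distribution | Exact rate | Consistent at all admissible sequences |
|---|---|---|
| Wishart, inverse-Wishart | $\sqrt{p/n}$ | always |
| Group lasso, shape $(m_gp+1)/2$ | $\sqrt{p/n}$ | always |
| Row-wise $t$ | $\sqrt{p/n}$ | always |
| $t$ with groups of $m$ rows | $\sqrt{p/n}+\min(1,mp/n)$ | iff $mp=o(n)$ |
| Group lasso, shape $(m+1)/2$, $m$ fixed | $\min(1,p/\sqrt n)$ | iff $p^2=o(n)$ |
| Horseshoe, Strawderman–Berger, generalized double Pareto | $\min(1,p/\sqrt n)$ | iff $p^2=o(n)$ |

Adding a global scale does not rescue the priors in the last two rows.

**Corollary 2.** *Let $p\to\infty$ with $p=o(n)$, and let the groups have equal size. Take $u_g=\tau\tilde u_g$, where the $\tilde u_g$ are iid and satisfy (10) with $\kappa=0$. Let $\tau>0$ be independent of them, with any distribution, possibly degenerate or depending on $n$. Then, for some $\gamma>0$ and some sequence of simple models,*
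$$\mathbb E_0\Pi\big(\|\Phi-\Phi_0\|>\gamma\min(1,p/\sqrt n)\mid\mathcal Y\big)\to1 .$$

**Remark (A counterexample to Theorem 2 of GKM).** Take $d=m=1$, $p=\lfloor n^{2/3}\rfloor$, and $1/u_g$ iid exponential with rate $\lambda^2/2$. This is the hierarchy they call the ordinary Bayesian lasso.

A simple model has $0.81\le\mu_{\min}\le\mu_{\max}\le1.21$, so with (2) it satisfies B1–B4. B5 clearly holds. B6 holds because $\pi_{\rm scl}(\|U\|>\beta n)\le p\lambda^2/(2\beta n)\to0$ and $\pi_{\rm scl}(\|U\|>1)\ge1-e^{-\lambda^2/2}$. Yet by Corollary 2, the posterior mass of a ball of fixed radius around $\Phi_0$ tends to zero.

## 5. Discussion

For independent scales, the single functional (8) decides both consistency and the rate. Several standard priors are minimax for all $p=o(n)$, with no logarithmic loss. Others fail once $p$ is of order $\sqrt n$. That failure occurs at dense rank-one truths, so it does not conflict with guarantees under row sparsity.

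For dependent or matrix-valued scales, the conditions of Theorem 2 are sufficient, and we do not claim they are necessary. A characterization for all mixing distributions remains open. Non-Gaussian errors and growing lag orders are not treated here.

## Appendix A. High-Dimensional Results for VAR Models

We use three standard facts. The first two are in Vershynin (2012), and the third is Lemma 1 of Laurent and Massart (2000).

* The unit sphere of $\mathbb R^j$ has an $\epsilon$-net with at most $(1+2/\epsilon)^j$ points. Over $1/4$-nets, $\|M\|\le2\max x'Mv$, and $\|M\|\le2\max|x'Mx|$ for symmetric $M$. Over a $1/2$-net, $\|M\|\le2\max\|M'x\|$.
* For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+y$ of $\sqrt i$, with probability at least $1-2e^{-y^2/2}$.
* If $\xi\sim N(0,\Omega)$, then $\|\xi\|^2$ is within $2\sqrt{y\|\Omega\|\operatorname{tr}\Omega}+2y\|\Omega\|$ of $\operatorname{tr}\Omega$, with probability at least $1-2e^{-y}$.

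Bounds of the following kind appear in Basu and Michailidis (2015), GKM, and Jedra and Proutiere (2020). We give a proof under our assumptions.

**Proposition A.1.** *Under C1–C3, the norms $\|S/n-C_X\|$, $\|\mathbf Y'\mathbf Y/n-\Gamma\|$ and $\|\mathbf E'\mathbf E/n-\Sigma_0\|$ tend to zero in probability. Moreover, with $C_0=16\{1+(d+1)\log9\}$,*
$$\mathbb P_0\big(\|\mathbf X'\mathbf E\|^2>C_0K^2ny,\ \|S\|\le2Kn\big)\le e^{-y}\qquad(y\ge p). \tag{11}$$

*Proof.* For a unit vector $x$, the Gaussian vector $\mathbf Xx$ has a covariance matrix with trace $nx'C_Xx\le Kn$. Splitting $x$ into its $d$ lag blocks shows that this matrix has norm at most $d\mathcal M$. By C3, we can choose $y$ with $y/p\to\infty$ and $y\mathcal M/n\to0$. The third fact and a $1/4$-net then give the first limit. The other two follow in the same way.

For unit vectors $x$ and $v$, successive conditioning shows that
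$$\exp\{\lambda\,x'\mathbf X'\mathbf Ev-\lambda^2(v'\Sigma_0v)\,x'Sx/2\}$$
has mean one. Optimizing over $\lambda$ gives
$$\mathbb P_0(x'\mathbf X'\mathbf Ev>s,\ \|S\|\le2Kn)\le e^{-s^2/(4K^2n)}.$$
A union bound over $9^{p+q}$ pairs gives (11). ∎

Consequently, the event
$$\Omega_n=\Big\{\tfrac{n}{2K}I\preceq S\preceq2KnI,\ \ \mathbf Y'\mathbf Y\preceq2KnI\Big\}$$
has probability tending to one, and $\|\mathbf X'\mathbf E\|=O_P(\sqrt{np})$. On $\Omega_n$ we have $\|\mathbf X'\mathbf Y\|\le2Kn$, and $\|\Phi_U\|\le4K^2$ for every $U$.

**Proposition A.2.** *Under C1–C3 and any prior (3), $\|\Phi-\Phi_U\|=O_P(\sqrt{p/n})$. If $\|U\Phi_U\|=O_P(n\epsilon_n)$, the posterior contracts at rate $\sqrt{p/n}+\epsilon_n$.*

*Proof.* On $\Omega_n$, (5) and $R_U\preceq\mathbf Y'\mathbf Y$ give
$$\|\Phi-\Phi_U\|\le2K\|Z\|\,\lambda_{\min}(W)^{-1/2},$$
which is $O_P(\sqrt{p/n})$ by the second fact. For the last claim, $(S+U)\Phi_U=S\Phi_0+\mathbf X'\mathbf E$ gives $\Phi_U-\Phi_0=S^{-1}(\mathbf X'\mathbf E-U\Phi_U)$. ∎

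## Appendix B. Proofs

### B.1. Proof of Lemma 1

The data have a Lebesgue density, and rows of $[\mathbf Y,\mathbf X]$ taken $d+1$ time points apart involve disjoint observations. So this matrix almost surely has full column rank once $n\ge(d+1)^2p$. Then $S\succ0$ and $\hat R\succ0$.

After completing the square, the joint posterior density with respect to $d\Phi\,d\Sigma\,\pi_{\rm scl}(dU)$ is proportional to
$$|U|^{p/2}|\Sigma|^{-(n+q)/2}\exp\Big[-\tfrac12\operatorname{tr}\,\Sigma^{-1}\big\{R_U+(\Phi-\Phi_U)'(S+U)(\Phi-\Phi_U)\big\}\Big].$$
Integrating out $\Phi$ contributes $|S+U|^{-p/2}|\Sigma|^{q/2}$. What remains is an inverse-Wishart kernel in $\Sigma$ with $\nu$ degrees of freedom. This gives (4) and (5). The posterior is proper because $0<L(U)\le|\hat R|^{-\nu/2}$. ∎

### B.2. The Conditional Posterior of One Scale

We compare the conditional posterior of $u_g$ with the family (7), using monotone likelihood ratios.

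Suppose $s_-I\preceq S\preceq s_+I$. Fix the other scales $u_{-g}$, order group $g$ first, and put
$$P^{(g)}=\big[\,I,\ -S_{g,-g}(S_{-g,-g}+U_{-g})^{-1}\big],\qquad S^{(g)}=S_{gg}-S_{g,-g}(S_{-g,-g}+U_{-g})^{-1}S_{-g,g}.$$
If $G=1$, these are $I$ and $S$. Neither matrix depends on $u_g$. The matrix $S^{(g)}$ is a Schur complement of a matrix that dominates $S$, and $S^{(g)}\preceq S_{gg}$. Hence $s_-I\preceq S^{(g)}\preceq s_+I$. Also $\|P^{(g)}\|\le1+s_+/s_-$. Block inversion gives, for any $M$ with $q$ rows,
$$\{(S+U)^{-1}M\}_g=(S^{(g)}+u_gI)^{-1}P^{(g)}M. \tag{12}$$

**Lemma B.1.** *For $s>0$, put*
$$T_g(s)=\frac{\nu\|P^{(g)}\mathbf X'\mathbf Y\|_F^2}{2s^2},\qquad L_s(u)=\Big(\frac u{u+s}\Big)^{k_g}\exp\Big\{-T_g(s)\frac u{u+s}\Big\}.$$
*(i) If $\mathbf Y'\mathbf Y\preceq s_+I$, then $L(U)/L_{s_+}(u_g)$ is nonincreasing in $u_g$.*

*(ii) If $\hat R\succeq s_-I$, then $L(U)/L_{s_-}(u_g)$ is nondecreasing in $u_g$.*

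*Proof.* Write $u=u_g$ and $B=(\Phi_U)_g$. Then $\partial R_U/\partial u=B'B$, so
$$\frac{\partial\log L}{\partial u}=\frac p2\operatorname{tr}\{u^{-1}I-(S^{(g)}+uI)^{-1}\}-\frac\nu2\operatorname{tr}(BR_U^{-1}B').$$
On the other hand,
$$\frac{d\log L_s}{du}=k_g\Big(\frac1u-\frac1{u+s}\Big)-\frac{\nu\|P^{(g)}\mathbf X'\mathbf Y\|_F^2}{2s(u+s)^2}.$$
By (12),
$$\frac{\|P^{(g)}\mathbf X'\mathbf Y\|_F}{u+s_+}\le\|B\|_F\le\frac{\|P^{(g)}\mathbf X'\mathbf Y\|_F}{u+s_-}.$$
Both claims follow by comparing the derivatives term by term, using $\hat R\preceq R_U\preceq\mathbf Y'\mathbf Y$. ∎

**Lemma B.2.** *The function $h_g$ is continuous and nonincreasing. For $t,y\ge0$,*
$$Q_{g,2t}\{b\ge h_g(t)+y\}\le e^{-ty},\qquad Q_{g,t/2}\{b\le h_g(t)-y\}\le e^{-ty/2}.$$

*Proof.* Let $J(t)=\int b^{k_g}e^{-tb}dF_g$. Then $h_g=-(\log J)'$, and $-h_g'$ is the variance of $b$ under $Q_{g,t}$. This proves the first claim, and it gives
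$$\int e^{tb}dQ_{g,2t}=\frac{J(t)}{J(2t)}\le e^{th_g(t)},\qquad \int e^{-tb/2}dQ_{g,t/2}=\frac{J(t)}{J(t/2)}\le e^{-th_g(t)/2}.$$
Now apply Markov's inequality. ∎

### B.3. Proof of Lemma 2

**Part (a).** Take $\sigma=1$, $r=\sqrt{p/n}$ and $H=e^{2(d+2)}$. By a volume argument, the ball of radius $r$ in $\mathbb R^q$ contains at least $H^p$ points $w$ at mutual distance at least $r/H$. Each defines a simple model.

By (2), the Kullback–Leibler divergence of the law of the data from white noise is
$$\mathrm{KL}\{N(0,C_X),N(0,I)\}+\tfrac n2w'C_Xw\le(d+1)p.$$
By Fano's inequality, any randomized rule for identifying $w$ errs, at some $w$, with probability at least
$$1-\frac{(d+1)p+\log2}{p\log H}\ge\frac12 .$$
Apply this to the rule that picks the $we_1'$ nearest to a posterior draw, or to an estimator. The claim follows with $\gamma=1/(3H)$.

**Part (b).** Put
$$C_1=800C_0,\qquad \theta=e^{-C_1}/2,\qquad \sigma^2=2c/\theta,\qquad s=\sigma^2n/2,$$
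so that $N=\theta s$.

*Step 1: the data.* Apply Proposition A.1 to the data divided by $\sigma$, with $K=2$ and $y=p$. Use (2) and $\hat R=\mathbf E'\mathbf E-\mathbf E'\mathbf XS^{-1}\mathbf X'\mathbf E$. With probability at least $1-e^{-p}-o(1)$,
$$sI\preceq S\preceq4sI,\qquad \hat R\succeq sI,\qquad \|\mathbf X'\mathbf E\|^2\le16C_0s^2p/n. \tag{13}$$
Fix such data. We have $\mathbf X'\mathbf Y=Swe_1'+\mathbf X'\mathbf E$, and $P^{(g)}$ has $m_g$ rows and norm at most 5. Therefore
$$T_g(s)\le\frac n{s^2}\Big(\|P^{(g)}Sw\|^2+25m_g\|\mathbf X'\mathbf E\|^2\Big)\le\frac n{s^2}\|P^{(g)}Sw\|^2+C_1k_g .$$
Call group $g$ *quiet* if $n\|P^{(g)}Sw\|^2/s^2\le t_g/4$. This property depends only on $u_{-g}$. It implies $T_g(s)\le t_g/4+C_1k_g$.

*Step 2: a quiet group is shrunk.* Fix $u_{-g}$ such that $g$ is quiet. Write $b_g=b(u_g)$ and $y=u_g/(u_g+s)$. Then $b_g=y/\{\theta+(1-\theta)y\}$, a concave increasing function of $y$.

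By Lemma B.1(ii) and Step 1, the conditional posterior density of $u_g$ with respect to $Q_{g,t_g/2}$ is a nondecreasing function of $y$ times $e^{\varphi(y)}$, where
$$\varphi(y)=k_g\big[\log\{\theta+(1-\theta)y\}-C_1y\big]+\frac{t_g}4(2b_g-y).$$
The function $\varphi$ is concave on $[0,1]$. At $y_0=\theta/(1+\theta)$ we have $b_g=1/2$, and
$$\varphi(y_0)\le k_g\log(2\theta)+t_g/4=\varphi(1).$$
Hence $\varphi$ is nondecreasing on $[0,y_0]$, and $\varphi\ge\varphi(y_0)$ on $[y_0,1]$.

Since $\eta_g/2\le1/2$, every value of the density on $\{b_g\le\eta_g/2\}$ is at most every value on the complement. So the posterior gives this set no more mass than $Q_{g,t_g/2}$ does. Lemma B.2 and $\eta_g\le h_g(t_g)\le1$ now yield
$$\Pi(b_g\le\eta_g/2\mid u_{-g},\mathcal Y)\le e^{-t_g\eta_g/4}\le e^{-t_g\eta_g^2/4}.$$

Let $\mathcal B$ be the random set of groups that are quiet and have $b_g\le\eta_g/2$. Since $xe^{-x/4}\le2$ for $x\ge0$, the posterior mean of $\sum_{g\in\mathcal B}t_g\eta_g^2$ is at most $2G\le2q$. By Markov's inequality,
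$$\Pi\Big(\sum_{g\notin\mathcal B}t_g\eta_g^2\ge\frac{nr_n^2}2\ \Big|\ \mathcal Y\Big)\ge1-\frac{4q}{nr_n^2}. \tag{14}$$

*Step 3: every group outside $\mathcal B$ contributes to the bias.* Put $\zeta=(S+U)^{-1}Sw-w$. Then
$$u_g(w_g+\zeta_g)=-(S\zeta)_g. \tag{15}$$
Together with (12), this gives $P^{(g)}Sw=S^{(g)}(w_g+\zeta_g)-(S\zeta)_g$.

If $g$ is not quiet, then $\|P^{(g)}Sw\|/s>\|w_g\|/(2a_d)\ge5\|w_g\|$. Since $\|S^{(g)}\|\le4s$, it follows that
$$\|w_g\|\le4\|\zeta_g\|+\|(S\zeta)_g\|/s .$$
If instead $b_g>\eta_g/2$, dividing (15) by $u_g+N$ gives
$$\eta_g\|w_g\|\le2\|\zeta_g\|+2\|(S\zeta)_g\|/(\theta s).$$
So every $g\notin\mathcal B$ satisfies $\eta_g\|w_g\|\le4\|\zeta_g\|+2\|(S\zeta)_g\|/(\theta s)$. On the event in (14), Minkowski's inequality gives
$$\frac{a_dr_n}{\sqrt2}\le\Big(\sum_{g\notin\mathcal B}\eta_g^2\|w_g\|^2\Big)^{1/2}\le\Big(4+\frac8\theta\Big)\|\zeta\|. \tag{16}$$

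Finally, $\Phi_U-\Phi_0=\zeta e_1'+(S+U)^{-1}\mathbf X'\mathbf E$. By (13) and Proposition A.2,
$$\|\Phi-\Phi_0\|\ge\|\zeta\|-O_P(\sqrt{p/n}).$$
Since $\sqrt{p/n}=o(r_n)$, the claim follows with $\gamma=a_d/(8+16/\theta)$. ∎

### B.4. Proof of Theorem 1

**Sufficiency.** It is enough to prove contraction at rate $\sqrt{p/n}+\rho$, where $\rho=\rho_n(2K)$. Take $c=2K$, so that $N=2Kn$, and fix data in $\Omega_n$. We use Section B.2 with $s_-=n/(2K)$ and $s_+=N$. Put
$$b_g=b(u_g),\qquad \tau_g=T_g(N)/2,\qquad \xi_g=\{b_g-h_g(\tau_g)\}_+\in[0,1].$$

*Step 1: fluctuations of the shrinkage weights.* The number $\tau_g$ depends only on $u_{-g}$. By Lemma B.1(i), the conditional posterior of $u_g$ is stochastically smaller than $Q_{g,2\tau_g}$. Lemma B.2 gives
$$\mathbb E(\tau_g\xi_g^2\mid u_{-g},\mathcal Y)\le\tau_g\int_0^1e^{-\tau_gy}\,dy\le1. \tag{17}$$

*Step 2: strongly shrunk groups carry little signal.* Let $\mathcal J=\{g:h_g(\tau_g)>\rho\}$. We claim that $\sum_{g\in\mathcal J}\tau_g\le n$.

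Otherwise, scale these $\tau_g$ down to numbers $t_g$ with sum $n$, and set $t_g=0$ outside $\mathcal J$. Since $h_g$ is nonincreasing, $\sum_gt_gh_g(t_g)^2>n\rho^2$. This contradicts (8) and proves the claim. Applying (8) once more gives, for every $U$,
$$\sum_{g\in\mathcal J}\tau_gh_g(\tau_g)^2\le n\rho^2 .$$
Now $(b_g-\rho)_+\le h_g(\tau_g)1\{g\in\mathcal J\}+\xi_g$. With (17), we obtain
$$\mathbb E\Big\{\sum_g\tau_g(b_g-\rho)_+^2\ \Big|\ \mathcal Y\Big\}\le2n\rho^2+2G. \tag{18}$$

*Step 3: the spectral norm.* Let
$$\Psi=(NI+U)\Phi_U=\mathbf X'\mathbf Y+(NI-S)\Phi_U .$$
Then $\|\Psi\|\lesssim n$. By (12), $\|\Psi_g\|_F\le4K^2\|P^{(g)}\mathbf X'\mathbf Y\|_F$, so $\|\Psi_g\|_F^2\lesssim n\tau_g$.

The $g$th block of $U\Phi_U$ is $b_g\Psi_g$. Split $b_g=\min(b_g,\rho)+(b_g-\rho)_+$, and bound the first part in spectral norm and the second in Frobenius norm:
$$\|U\Phi_U\|\le\rho\|\Psi\|+\Big\{\sum_g(b_g-\rho)_+^2\|\Psi_g\|_F^2\Big\}^{1/2}.$$
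By (18) and $G\le dp$,
$$\mathbb E(\|U\Phi_U\|^2\mid\mathcal Y)\lesssim n^2\rho^2+np$$
uniformly on $\Omega_n$. Proposition A.2 gives the stated rate.

**Necessity.** In Lemma 2(b), take a maximizer of (8) and $\eta_g=h_g(t_g)$, so that $r_n=\rho_n(c)$.

If $\rho_n(c)$ stays away from zero along a subsequence, then $nr_n^2/p\to\infty$ along it, and consistency fails. This proves necessity in (a).

For (b), Lemma 2(a) forces $\sqrt{p/n}=O(\epsilon_n)$. Suppose $\rho_n(c)/\epsilon_n\to\infty$ along a subsequence. Then again $nr_n^2/p\to\infty$ along it, and Lemma 2(b) contradicts $\|\Phi-\Phi_0\|=O_P(\epsilon_n)$. ∎

### B.5. Proof of Theorem 2

**Part (a).** Given $(\Phi,\Sigma,\mathcal Y)$, the law of $U$ is $\pi_T$ with $T=\Phi\Sigma^{-1}\Phi'/2$. So $\|U\|\le n\delta_n$ with probability tending to one. Since $\|\Phi_U\|\le4K^2$ on $\Omega_n$, Proposition A.2 applies.

**Part (b).** Fix data in $\Omega_n$, and regard $L$ as a function of $V$. Put
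$$H=(S^{-1}+V)^{-1}=S-S(S+U)^{-1}S\preceq S .$$
Then
$$L(V)=|I+SV|^{-p/2}|R_U|^{-\nu/2},\qquad R_U=\hat R+\hat\Phi'H\hat\Phi,\qquad H\hat\Phi=U\Phi_U .$$
Fix a unit vector $x$ and $t\in[1,2]$. Set $z_x=(U\Phi_U)'x$ and $\omega=1+t\,x'Hx/n\in[1,1+4K]$.

Replacing $V$ by $V+txx'/n$ multiplies $|I+SV|$ by $\omega$. By the Sherman–Morrison formula, it also replaces $R_U$ by $R_U-tz_xz_x'/(n\omega)$. Hence $|R_U|$ is multiplied by
$$1-\frac{t\,z_x'R_U^{-1}z_x}{n\omega}\le\exp\Big\{-\frac{\|z_x\|^2}{2K(1+4K)n^2}\Big\}.$$
With $\gamma=1/\{8K(1+4K)\}$ and $\nu\ge n/2$, it follows that
$$L(V)\,e^{\gamma\|z_x\|^2/n}\le(1+4K)^{p/2}L(V+txx'/n).$$
Integrate against $f(V)\,dV\,dt$, translate $V$ on the right, and apply (9). Dividing by $\int Lf$ gives
$$\mathbb E\big(e^{\gamma\|z_x\|^2/n}\mid\mathcal Y\big)\le(1+4K)^{p/2}e^{D_n}.$$
Summing over a $1/2$-net and applying Jensen's inequality yields
$$\mathbb E(\|U\Phi_U\|^2\mid\mathcal Y)\le\frac{4n}\gamma\Big\{q\log5+\frac p2\log(1+4K)+D_n\Big\}.$$
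Proposition A.2 completes the proof. ∎

### B.6. Proofs for Section 4

**Proof of Corollary 1.** Fix $c$ and drop the subscript $g$. Constants may depend on $F$, $c$ and $d$, but not on $k$, $t$ or $n$.

*Upper bound.* For now, allow any $k\ge0$ in (7), and let $\mathbb E_t$ denote expectation under $Q_t$. With $x=\log u$ we have $db/dx=b(1-b)$. By (10), the function $e^{-\psi}b^{k+1}e^{-tb}$ and its derivative are integrable in $x$. The derivative therefore integrates to zero, which gives
$$\mathbb E_t(b\psi')+t\,\mathbb E_t\{b^2(1-b)\}=(k+1)\,\mathbb E_t\{b(1-b)\}\le(k+1)h(t). \tag{19}$$
Also $b\psi'\ge-\alpha/N$. Hence
$$t\,\mathbb E_t(b^2;\,b\le1/2)\le2(k+1)h(t)+2\alpha/N .$$

For large $n$, $\psi'$ exceeds a positive constant on $u\ge N/7$. Thus
$$F(u>N)\lesssim e^{-\psi(\log N)}\lesssim F(N/7\le u\le N/3).$$
On the last interval, $1/8\le b\le1/4$. It follows that $Q_t(b>1/2)\lesssim8^ke^{-t/4}$, so $tQ_t(b>1/2)\lesssim1$ when $t\ge17k$. When $t<17k$, we have $th(t)^2\le17k\,h(t)$ directly. Since $h(t)^2\le\mathbb E_tb^2$ and $h(t)\le h(0)\le1$, both cases give
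$$t\,h(t)^2\lesssim k\,h(0)+1\qquad(t\ge0,\ k\ge0). \tag{20}$$

Now let $k=mp/2$. If $\kappa>0$, choose $\bar u\asymp k^{1/\kappa}$ such that $\psi'\ge2(k+1)$ on $u\ge\bar u$. Then (19) at $t=0$ gives
$$h(0)\le\bar u/N+h(0)/2+\alpha/N .$$
So $h(0)\lesssim\beta_n$, and this is trivially true if $\kappa=0$. Since $Gk=pq/2$, (8) and (20) give
$$\rho_n(c)^2\lesssim\min\{\beta_n^2,\ p^2\beta_n/n\}+p/n .$$

*Lower bound.* If $k<8\alpha$, then $p$ is bounded and the claimed rate is of order $\sqrt{p/n}$. So assume $k\ge8\alpha$.

Let $u_0=\min\{N,(k/8\alpha)^{1/\kappa}\}$, with $u_0=N$ if $\kappa=0$. Put
$$b_0=b(u_0)\asymp\beta_n,\qquad t=\min\{k/(8b_0),\ n/G\}.$$
On $u\le u_0$ we have $\psi'\le k/4$ and $b\le b_0\le1/2$. There, the log density of $x$ under $Q_t$ has derivative
$$-\psi'+k(1-b)-tb(1-b)\ge k/8\ge\alpha .$$
Shifting $x$ by one shows that $Q_t(u\le u_0/e)\le e^{-\alpha}$. Hence
$$h(t)\ge(1-e^{-\alpha})\,b_0/e. \tag{21}$$
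Taking every $t_g=t$ in (8) gives $\rho_n(c)^2\gtrsim\min\{\beta_n^2,\ p^2\beta_n/n\}$.

Theorem 1 now gives the exact rate. It tends to zero if and only if $\min(\beta_n,p^2/n)\to0$, which gives the stated threshold. ∎

**The group lasso with shape $(m_gp+1)/2$.** Let $F^\circ$ be the law of the reciprocal of a $\mathrm{Gamma}(1/2,\lambda^2/2)$ variable. It satisfies (10) with $\kappa=0$.

Here $F_g(du)\propto u^{-k_g}F^\circ(du)$, so
$$Q_{g,t}(du)\propto(u+N)^{-k_g}e^{-tb}F^\circ(du).$$
The factor $(u+N)^{-k_g}$ is decreasing. Hence $h_g$ is at most the function $h$ associated with $F^\circ$ and $k=0$. By (20), $th_g(t)^2\lesssim1$ uniformly in $g$ and $t$. So $\rho_n(c)^2\lesssim G/n\lesssim p/n$, and Theorem 1 gives the exact rate $\sqrt{p/n}$. ∎

**Proof of Corollary 2.** Take $c=1$. Given $\tau$, the prior has the form (6), with $\psi$ translated. For $\kappa=0$, the proof of (21) uses only $\psi'\le2\alpha$, which is invariant under translation. So for large $n$ and every $\tau$,
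$$h_g(t)\ge\eta:=\frac{1-e^{-\alpha}}{2e}\qquad\text{at }t=\min(k/4,\ n/G).$$
With $t_g=t$ and $\eta_g=\eta$, we have $r_n\asymp\min(1,p/\sqrt n)$, and $nr_n^2/p\to\infty$.

In Section B.3, the true model, the event (13) and the bounds (14) and (16) depend on the mixing distributions only through $(t_g,\eta_g)$. They therefore hold conditionally on $\tau$, uniformly in $\tau$. Average over the posterior of $\tau$ and conclude as in Section B.3, noting that Proposition A.2 holds for every mixing distribution and that $e^{-p}\to0$. ∎
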